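# The Minimax Rate of Jump-Start Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A guide-policy that reaches the right states can spare a learner most of the work of exploration. Uchendu et al. (2023) proved a guarantee of this kind for Jump-Start Reinforcement Learning (JSRL). With function approximation, their bound is optimal only up to a factor $C\cdot\mathrm{poly}(H)$, where $C$ is the state-coverage coefficient of the guide and $H$ is the horizon. We determine the optimal rate when a class $\mathcal F$ represents the values of its own greedy policies. For returns in $[0,1]$, $A$ actions and $T$ episodes, a jump-start algorithm without optimism has expected suboptimality $O(\sigma\sqrt\kappa+\kappa)$, where $\kappa=CAH^2(1+\log|\mathcal F|)/T$. The parameter $\sigma\le 1/2$ vanishes when the optimal policy always succeeds. The algorithm pays for the function class once, rather than at each of the $H$ curriculum stages. We also prove a lower bound for every adaptive learner that matches the leading term in all parameters, up to logarithmic factors.

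## 1 Introduction

Reinforcement learning (RL) often begins with a policy that chooses poor actions but visits useful states. JSRL (Uchendu et al., 2023) lets such a guide-policy play the start of each episode and hands control to the learner at progressively earlier steps. Its main theorem gives polynomial sample complexity whenever the guide covers the states of an optimal policy.

That analysis treats the curriculum as $H$ unrelated contextual bandits. It multiplies each bandit's regret by $C$ and charges for the function class at every stage. It also gives a $T^{-1/2}$ rate even on tasks that can be solved with certainty. Which of these costs are necessary?

The table gives our answer, with logarithmic factors omitted. Returns lie in $[0,1]$, so each entry should be multiplied by $H$ for per-step rewards in $[0,1]$. The class $\mathcal F$ models the values at all steps jointly, and $\mathcal F_h$ is its restriction to step $h$. We write $d=\max_h\log|\mathcal F_h|$ and $L=1+\log|\mathcal F|$, so that $d\le L\le 1+Hd$.

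| Result | Suboptimality after $T$ episodes |
|---|---|
| JSRL (Uchendu et al., 2023) | $C\sqrt{AH^3d/T}$ |
| Least-squares PSDP (see Section 2) | $\sqrt{CAH^3d/T}$ |
| **Upper bound, Theorem 4.4** | $\sigma\sqrt{CAH^2L/T}+CAH^2L/T$ |
| **Lower bound, Theorem 4.3** | $\sigma\sqrt{CAH^2L/T}$ |

The second row is the best earlier guarantee that we know in this setting. We improve on it in two ways. When most parameters are shared across steps, as with a common encoder, $L\approx d$ and we need $H$ times fewer episodes. When $\sigma=0$, the rate becomes $1/T$. In the remaining case, with no sharing and constant $\sigma$, our lower bound shows that only logarithmic improvements are possible.

## 2 Related Work

**Roll-in methods.** The analyzed form of JSRL is Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003), which builds on Kakade and Langford (2002). We keep its backward curriculum. Mhammedi et al. (2023) analyze PSDP with least-squares regression. Combining such a regression bound with a standard Cauchy–Schwarz change of measure (as in Agarwal et al., 2021) gives the second row of the table. We therefore do not claim the step from $C$ to $\sqrt C$ as new.

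**Aggregation and the log loss.** Our estimator uses the tempered-posterior argument of Zhang (2006). Foster and Rakhlin (2020) reduce contextual bandits to online regression, and Foster et al. (2024) relate parameter sharing to horizon dependence in imitation learning. The log loss is known to give small-loss bounds in contextual bandits (Foster and Krishnamurthy, 2021) and in Bellman-complete offline RL (Ayoub et al., 2024). Our contribution is to run a single estimator through a curriculum whose regression targets depend on the learner's earlier choices.

**Lower bounds.** Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds for learning from a reset distribution with only a policy class. We borrow the random-decoder device used there and by Sekhari et al. (2021). The closest lower bound is that of Xi and Xie (2026). They show that a hidden exit rate, which leaves values unchanged, costs a factor $H$ with i.i.d. offline data. Our construction also hides a variable that leaves values unchanged. It must additionally withstand adaptive learners that see whole trajectories, and it makes the factors $C$, $A$, $H^2$ and $\log|\mathcal F|$ appear together.

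**Tabular exploration.** In tabular MDPs, optimism already attains the minimax rate without a guide (Azar et al., 2017), and Xie et al. (2021) study what a reference policy adds. Our subject is the function-approximation part of the JSRL theorem.

## 3 Preliminaries

We consider an MDP with steps $1,\dots,H$, a finite but arbitrarily large state space, and $A$ actions. The total reward from step $h$ onward always lies in $[0,b_h]$, for known $b_h\in(0,1]$. Two examples are:

- rewards in $[0,1/H]$ with $b_h=(H-h+1)/H$, which is the model of Uchendu et al. after rescaling;
- a single terminal reward, with $b_h=1$.

For a policy $\pi$, write $Q_h^\pi$ and $V_h^\pi$ for its value functions, $J(\pi)$ for its expected return, and $d_h^\pi$ for its state distribution at step $h$. Let $\pi^\star$ be an optimal policy, with values $V_h^\star$ and $J^\star$. A learner is given a guide-policy $\pi^g$, plays $T$ episodes, and outputs $\hat\pi$. Its suboptimality is $J^\star-J(\hat\pi)$. Define
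$$
\sigma^2=\max_h\ \mathbb E_{s\sim d_h^{\pi^\star}}\big[V_h^\star(s)\,(b_h-V_h^\star(s))\big]\le \tfrac14 .
$$
In both examples, Jensen's inequality gives $\sigma^2\le J^\star(1-J^\star)$.

The learner also has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$, where $f_h(s,a)\in[0,1]$. Each component comes with a greedy rule $\pi_{f,h}(s)\in\arg\max_a f_h(s,a)$. Let $\Pi$ be the set of policies that use one of these rules at each step, possibly from a different $f$ at different steps.

## 4 Jump-Starting with a Shared Posterior

We explain the idea, give the algorithm, and then state the guarantees.

### 4.1 One Regression Problem for the Whole Curriculum

At stage $h$, the learner estimates the value of taking an action at step $h$ and then following the rules $\hat\pi_{h+1},\dots,\hat\pi_H$ chosen so far. These rules are never revised. The $H$ regression targets are therefore the components of one tuple, the value function of the final policy.

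This tuple is not determined until the end of the run. However, exponential weights competes with every member of $\mathcal F$ on every data sequence, including a member chosen in hindsight. If we carry the weights from stage to stage, the errors of all stages add up to a single $\log|\mathcal F|$.

### 4.2 Algorithm

Assume $T=nH$ for an integer $n$. Write $\mathrm{Ber}(y;x)=x^y(1-x)^{1-y}$ and $\tilde f=(Tf+1)/(T+2)$.

**Algorithm 1 (JSRL with a shared posterior).** Let $p_1$ be uniform on $\mathcal F$. For $h=H,H-1,\dots,1$:

1. In each of the next $n$ episodes $t$:
   - Run $\pi^g$ for $h-1$ steps, reaching a state $s_t$.
   - Take a uniformly random action $a_t$, then follow $\hat\pi_{h+1},\dots,\hat\pi_H$.
   - Let $G_t$ be the return from step $h$, and draw a bit $y_t$ with mean $G_t/b_h$.
   - Set $p_{t+1}(f)\propto p_t(f)\,\mathrm{Ber}\big(y_t;\tilde f_h(s_t,a_t)\big)^{1/2}$.
2. Pick one of these $n$ indices $t$ uniformly, draw $f^{(h)}\sim p_t$, and set $\hat\pi_h=\pi_{f^{(h)},h}$.

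The algorithm uses no exploration bonus and needs neither $C$ nor $\sigma$.

### 4.3 Theoretical Analysis

We address two questions. *How many episodes must any learner spend, even with a guide? Can a jump-start curriculum without optimism reach that limit?* The first assumption is the coverage condition of Uchendu et al.

**Assumption 4.1 (State coverage).** There is a feature map $\phi$, possibly unknown, such that for every $\pi\in\Pi$ both $\pi_h(s)$ and $Q_h^\pi(s,a)$ depend on $s$ only through $\phi(s)$. For every step $h$ and feature value $z$,
$$
d_h^{\pi^\star}(\phi=z)\le C\,d_h^{\pi^g}(\phi=z).
$$

When $\phi$ is the identity, the first requirement is vacuous.

**Assumption 4.2 (Realizability of greedy policies).** For every $\pi\in\Pi$ there is $f\in\mathcal F$ with $\|f_h-Q_h^\pi/b_h\|_\infty\le 1/T$ for all $h$.

Uchendu et al. assume that the value function of *every* policy can be learned by regression. If finite classes $\mathcal F_h$ contain those functions, rescaled by $b_h$, their product satisfies Assumption 4.2. We do not assume Bellman completeness.

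We begin with the limit that applies to all learners.

**Theorem 4.3 (Lower bound).** There are absolute constants $c_0,c_1>0$ with the following property. Let $A\ge3$, $C\ge4$, $d\ge1$ and $\sigma_0\in(0,1/2]$, and suppose
$$
H\ge c_1\log^3T,\qquad d\ge c_1\log^4T,\qquad T\ge CAH^3d .
$$
Then there are a guide-policy, a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ with $\log|\mathcal F_h|\le d$, and a finite family of MDPs such that:

1. Each MDP has rewards in $[0,1/H]$, has $\sigma\le\sigma_0$, and satisfies Assumptions 4.1 and 4.2 with $\phi$ the identity.
2. For every learner using $T$ episodes, some MDP in the family has
$$
\mathbb E\big[J^\star-J(\hat\pi)\big]\ \ge\ \frac{c_0}{\log^6T}\;\sigma_0\sqrt{\frac{CAH^3d}{T}} .
$$

The hard MDP is a sequence of nearly $H$ independent quizzes, whose questions have about $CA$ possible answers each. An answer matters only if it is *audited*. A hidden alarm protects the optimal policy from audits, which keeps its states simple enough for the guide to cover. To a learner that cannot give many correct answers in a row, the audits look like independent coin tosses. Such a learner obtains only one noisy bit, about one quiz, in each episode. Appendix A.2 gives the proof.

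Algorithm 1 reaches this limit.

**Theorem 4.4 (Upper bound, informal).** Under Assumptions 4.1 and 4.2, Algorithm 1 has expected suboptimality at most $5(\sigma\sqrt\kappa+\kappa)$, where $\kappa=CAH^2L/T$.

The class in Theorem 4.3 has $L\le1+Hd$. In the parameter range of that theorem, and whenever $\kappa\le\sigma_0^2$, the minimax suboptimality over problems with $\sigma\le\sigma_0$ is therefore
$$
\tilde\Theta\Big(\sigma_0\sqrt{CAH^2\log|\mathcal F|/T}\Big).
$$
For $\sigma_0=1/2$, this corresponds to $\tilde\Theta(CAH^2\log|\mathcal F|/\epsilon^2)$ episodes to reach accuracy $\epsilon$. Appendix A.3 gives the formal statement, a bound against arbitrary comparator policies, and a version that uses only a regression oracle.

## 5 Conclusion

Under realizability of greedy policies, a backward curriculum with uniform exploration at the switching step is minimax optimal up to logarithms, provided that its estimator is kept across stages. The factor $C\cdot\mathrm{poly}(H)$ in the JSRL optimality guarantee becomes polylogarithmic. Neither optimism, bootstrapping nor a different curriculum can improve the leading term by more than logarithmic factors.

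## 6 Limitations

The lower bound is proved under Assumption 4.2. If $\mathcal F$ represents the values of all Markov policies, our upper bound still holds, but we do not rule out a better one. The lower bound also requires $H$ and $\log|\mathcal F|/H$ to be at least polylogarithmic in $T$, and it does not show that the additive term $\kappa$ is tight. Our guarantees hold in expectation. Algorithm 1 enumerates $\mathcal F$, which Corollary A.6 avoids under the stronger realizability assumption.

## A Appendix

### A.1 Setup and Notation

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We use the performance difference lemma (Kakade and Langford, 2002): for any policy $\pi'$ and any Markov policy $\pi$,
$$
J(\pi')-J(\pi)=\sum_{h=1}^H\mathbb E_{\pi'}\big[Q_h^\pi(s_h,a_h)-V_h^\pi(s_h)\big].
$$

### A.2 Proof of Theorem 4.3

**Parameters.** The actions are $0,1,\dots,A-1$. Set
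$$
r=\lfloor\log_2C\rfloor-1,\qquad \mathcal K=\{1,2\}^{r-1}\times[A-1],\qquad K=|\mathcal K|.
$$
Then $2^{r-1}\le C/4$ and $\max\{2,CA/12\}\le K\le CA$. Next set
$$
k=\lceil4\log T\rceil,\quad B=k+2k^2,\quad \ell=Br+1,\quad m=\Big\lfloor\frac H{2\ell}\Big\rfloor,\quad N=\big\lfloor e^{d/(3\ell)}\big\rfloor,
$$
$$
u=\sigma_0^2,\qquad w=1-\frac{m\ell}{H}\ge\frac12,\qquad \Delta=\frac{\sigma_0}{16}\sqrt{\frac{Km\log N}{T}} .
$$
We have $\ell=O(\log^3T)$. Taking $c_1$ large makes $H$ and $T$ exceed any given constant, and gives
$$
m\ge\frac H{4\ell},\quad \log N\ge\frac d{4\ell},\quad N\ge T^{16},\quad BK\le T,\quad \Delta\le\frac1H,\quad u+\frac\Delta w\le\frac12. \tag{1}
$$

**Blocks and questions.** An episode consists of $m$ blocks of $\ell$ steps, followed by $wH$ final steps. Each block has $B$ questions of $r$ steps each, followed by one settlement step.

Question $j$ of block $i$ has an unknown *key* $\theta_{ij}\in[N]$, which is fixed across episodes. When the question starts, a uniformly random map $x:[N]\to\mathcal K$ is drawn and shown. We call $x$ the *context*. The correct answer is $x(\theta_{ij})$.

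The visible part of the state consists of:

- the step, the current context, and the prefix of the answer typed so far;
- a *record* of the audited answers in the current block, with their question numbers and contexts, but with no indication of correctness;
- a *flag* $Y\in\{\bot,0,1\}$, initially $\bot$.

**Actions during a question.** An action $a\ge1$ pays $1/H$ and types one symbol. The symbol is $\min\{a,2\}$ at the first $r-1$ steps and $a$ at the last step, which completes the answer.

Action $0$ pays nothing. If $Y\ne\bot$, it has the same transition as action $1$. If $Y=\bot$, it is a *restart* and empties the record. A restart at the last step of a question leaves that question unanswered. At an earlier step, it replaces the prefix by a uniformly random prefix of the length required at the next step.

**Audits.** Let $\beta_j=1/k$ for $k<j\le B$, and $\beta_j=0$ otherwise. The state has a hidden *alarm* $z\in[B]\cup\{\infty\}$. To draw the alarm from question $j$, toss independent coins with biases $\beta_j,\dots,\beta_{j+k-1}$. Let $z$ be the question number of the first head, or $\infty$ if there is none.

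A wrong answer to question $j$ is audited with probability $\beta_j$, using a fresh coin. A correct answer is audited exactly when $z=j$.

The alarm is drawn from question $1$ at the start of each block. After each restart, wrong answer or audit, it is redrawn from the question in progress at the next step. Outside the questions, $z=\infty$ and there is no context or prefix. A draw from question $1$ always gives $\infty$. Every draw gives $\infty$ with probability at least $(1-1/k)^k\ge1/4$.

**Settlement and final steps.** Actions have no effect at these steps. A block *fails* if its record at settlement contains a wrong answer. Let $I$ be the indicator of failure.

- If the record is empty, settlement pays $1/H$.
- If the record is nonempty and $Y=\bot$, settlement pays $1/H$ and replaces $Y$ by a bit with mean $u+I\Delta/w$. We call this a *probe* of the block.
- If the record is nonempty and $Y\ne\bot$, settlement pays $1/H-I\Delta$.

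The record is then emptied. Each final step pays $(1-\bar Y)/H$, where $\bar Y=u$ if $Y=\bot$ and $\bar Y=Y$ otherwise. An episode contains at most one probe.

**Encoding the alarm.** Fix a large integer $M$. For each step $h$, take a bijection $\zeta_h:([B]\cup\{\infty\})\times[M]\to[(B+1)M]$. The MDP state is the visible part together with the *tag* $\zeta_h(z,v)$, where $v$ is a fresh uniform element of $[M]$. Each choice of keys and bijections defines a fully observed MDP, and these MDPs form our family. The guide always plays action $0$.

**Lemma A.1.** There is a product class with $\log|\mathcal F_h|\le d$ for which this family satisfies part 1 of Theorem 4.3.

*Proof.* Consider the shortfall of a settlement payment from $1/H$, plus $w$ times the expected increase in $\bar Y$. In all three cases this equals $I\Delta$. So for $h\le m\ell$, the expected return from step $h$ under any way of playing is
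$$
b_h-w\bar Y-\tfrac1H\,\mathbb E[\text{number of zeros played during questions}]-\Delta\,\mathbb E[\text{number of failed blocks}], \tag{2}
$$
where both counts start at step $h$.

Call a policy *keyed* if at each question step it has a fixed index $\eta\in[N]$ and types the corresponding symbol of $x(\eta)$. At other steps it plays action $1$. Let $\pi_\theta$ be the keyed policy that uses the true keys.

*Values.* The answers of a keyed policy $\pi$ do not depend on the alarm, record or flag. Wrong answers are audited by fresh coins. Given $(s,a)$ in block $i$, the failure probability of that block is therefore determined by $a$, the visible state, the $B$ keys of the block, and the $Br$ indices of $\pi$ in the block. The failure probabilities of later blocks do not depend on $(s,a)$.

By (2), $Q_h^\pi$ is a function of the visible state and action, specified by at most $2\ell$ indices in $[N]$, minus a constant in $[0,1]$.

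*Greedy rules.* Replacing a typed symbol by the correct one cannot turn a correct answer into a wrong one, and it changes no other answer. Action $0$ loses $1/H$. It affects only the current block's failure probability, so it gains at most $\Delta\le1/H$. Hence $\pi_\theta$ is greedy for $Q^\pi$ for every keyed $\pi$. In particular it is greedy for its own values, so we may take $\pi^\star=\pi_\theta$.

*The class.* For $h\le m\ell$, group the pairs $(\theta,\pi)$ by the indices above and by the interval of length $1/(2T)$ containing the constant. From each group choose one pair and place its $Q_h^\pi/b_h$ in $\mathcal F_h$, with the greedy rule of $\pi_\theta$. Then
$$
|\mathcal F_h|\le N^{2\ell}(2T+1)\le e^d .
$$
Since $b_h\ge1/2$, the approximation error is at most $1/T$. For $h>m\ell$, let $\mathcal F_h$ contain only the function $1-\bar Y$, with greedy action $1$. Every policy in $\Pi$ is keyed, so Assumption 4.2 holds.

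*Coverage.* Under $\pi_\theta$, the alarm is always $\infty$, the record is empty, and $Y=\bot$. Under the guide, the record is also empty and $Y=\bot$. The two state distributions agree at the first step of each block and outside the questions.

At every other step, the guide has just restarted. Given the uniform context, its prefix is correct and its alarm is $\infty$ with probability at least $2^{-(r-1)}/4\ge1/C$. The law of the tag given the alarm is the same for both policies. This proves Assumption 4.1 with $\phi$ the identity.

Finally, $b_h-V_h^\star\le u$ along $\pi_\theta$, so $\sigma^2\le u=\sigma_0^2$. ∎

**Removing the tags.** Draw all keys and bijections independently and uniformly. Regard the execution of the learner's output as episode $T+1$.

Except with probability $H(T+1)^2/M$, no value of $v$ repeats at the same step. Until a repeat occurs, each new tag is uniform among the unused tags of its step, whatever the alarm. The tags can therefore be coupled with sequences that the learner generates itself. Choose $M$ so that the coupling fails with probability at most $m\Delta/4$.

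It now suffices to prove that a learner who sees only visible states and rewards loses at least $m\Delta/2$ in expectation in episode $T+1$.

The next lemma is a variant of the leftover hash lemma (Impagliazzo et al., 1989). It shows that partial knowledge of the keys does not help to answer fresh questions. For $x=(x_1,\dots,x_B)$ and $\theta\in[N]^B$, write $x(\theta)=(x_j(\theta_j))_{j\le B}$.

**Lemma A.2.** Let $\omega:[N]^B\to[0,\sqrt N]$. With $\theta$ uniform, put $\bar\omega=\mathbb E_\theta\,\omega(\theta)$ and $W_x(a)=\mathbb E_\theta[\omega(\theta)\mathbf 1\{x(\theta)=a\}]$. For independent uniform contexts,
$$
\mathbb E_x\sum_{a\in\mathcal K^B}\big|W_x(a)-\bar\omega K^{-B}\big|\le T^{-3}\sqrt{\bar\omega}.
$$

*Proof.* If $\theta$ and $\theta'$ agree in $\nu$ coordinates, then $\Pr_x[x(\theta)=x(\theta')]=K^{\nu-B}$. By Cauchy–Schwarz, the square of the left side is at most
$$
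\begin{aligned}
K^B\,\mathbb E_x\sum_aW_x(a)^2-\bar\omega^2
&=\mathbb E_{\theta,\theta'}\big[\omega(\theta)\omega(\theta')(K^\nu-1)\big]\\
&\le\bar\omega\sqrt N\big((1+K/N)^B-1\big)\ \le\ \frac{2BK}{\sqrt N}\,\bar\omega .
\end{aligned}
$$
By (1), this is at most $T^{-6}\bar\omega$. ∎

Say that a block is *breached* in an episode if either

- (a) $k$ consecutive questions in it are answered correctly, or
- (b) no restart is used in it and it does not fail.

Let $n_i$ be the number of probes of block $i$ over the $T+1$ episodes.

**Lemma A.3.** For every block $i$,
$$
\Pr[\text{block $i$ is ever breached}]\le\frac18+\frac2{\log N}\left(1+\frac{8\Delta^2(\mathbb E n_i+2)}{uK}\right).
$$

*Proof.* The bound is affine in $\mathbb En_i$, so we may condition on the learner's random seed and on the keys of all other blocks. Write $\theta\in[N]^B$ for the keys of block $i$.

*Step 1: a simpler process.* Define a process $P'$ by making two changes in block $i$:

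- Every answer to question $j$, right or wrong, is audited by an independent coin of bias $\beta_j$.
- If $Y\ne\bot$ and the record is nonempty, settlement pays $1/H-\Delta$.

The first change can be implemented by letting an alarm drawn from question $j$ toss all the coins $j,\dots,B$. Indeed, whenever a correct answer is checked against this longer alarm, the coin for that question has not yet affected any observation.

Couple the original and longer alarms by using the same coins. They can give different audit decisions only after questions $j,\dots,j+k-1$ have all been answered correctly, which is a breach of type (a). The second change matters only when $Y\ne\bot$ and the block does not fail. No restart is possible in that case, so it is a breach of type (b).

The two processes thus have their first breach in the same episode and coincide in all earlier episodes. We may bound the probability of a breach under $P'$.

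*Step 2: a reference process.* Obtain $P_0$ from $P'$ by giving the flag mean $u+\Delta/w$ at every probe of block $i$. Under $P_0$, the observations are independent of $\theta$.

Let $\Lambda_t(\theta)$ be the likelihood ratio of the first $t$ episodes under $P'$ with keys $\theta$, relative to $P_0$. Let $\tau$ be the first episode $t$ in which block $i$ is breached or $\Lambda_t(\theta)>\sqrt N$. Set $\tau=T+1$ if there is no such episode.

Let $Z_t$ consist of all observations up to the end of the questions of block $i$ in episode $t$. Let $x^t$ be the contexts of those questions, and let $U$ be an independent uniform element of $\mathcal K^B$. We claim that every function $g$ with values in $[0,1]$ satisfies
$$
\mathbb E'\big[\mathbf 1\{\tau\ge t\}\,g(Z_t,x^t(\theta))\big]\le\mathbb E'\big[\mathbf 1\{\tau\ge t\}\,g(Z_t,U)\big]+T^{-3}. \tag{3}
$$

To see this, note that in episode $t$ of $P'$, no observation before the settlement of block $i$ depends on $\theta$. The likelihood ratio of $Z_t$ is therefore $\Lambda_{t-1}(\theta)$. Given the first $t-1$ episodes, put
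$$
\omega(\theta)=\Lambda_{t-1}(\theta)\,\mathbf 1\{\tau\ge t\}\le\sqrt N,
$$
where $\tau$ is evaluated with keys $\theta$. The two expectations in (3) are
$$
\mathbb E_0\sum_aW_{x^t}(a)\,g(Z_t,a)\qquad\text{and}\qquad\mathbb E_0\sum_a\bar\omega K^{-B}g(Z_t,a).
$$
The contexts $x^t$ are independent of the earlier episodes, and $\mathbb E_0\bar\omega\le1$. Lemma A.2 gives (3).

*Step 3: breaches while the likelihood ratio is small.* Whether a breach occurs in episode $t$ is a function of $Z_t$ and $x^t(\theta)$. Replace the correct answers by $U$. Event (a) then has probability at most $B2^{-k}$. Event (b) requires that every question is answered and every audited answer matches $U$. Given the earlier episodes, its probability is at most
$$
\prod_{j\le B}\big(1-\beta_j(1-1/K)\big)\le\big(1-\tfrac1{2k}\big)^{2k^2}\le e^{-k}.
$$
Summing (3) over $t$ gives
$$
P'[\text{breach in episode }\tau]\le(T+1)\big(B2^{-k}+e^{-k}+T^{-3}\big)\le\tfrac18. \tag{4}
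$$

*Step 4: growth of the likelihood ratio.* The ratio changes only at probes of block $i$ with $I=0$. Each such probe contributes conditional relative entropy
$$
\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u+\Delta/w)\big)\le\frac{(\Delta/w)^2}{(u+\Delta/w)(1-u-\Delta/w)}\le\frac{8\Delta^2}u .
$$
Whether a probe occurs is determined by $Z_t$. A probe has a nonempty record, which matches $U$ with probability at most $1/K$. By Step 1, the expected number of probes of block $i$ through episode $\tau$ is at most $\mathbb En_i+1$. The chain rule for relative entropy and (3) give
$$
\mathbb E'\log\Lambda_\tau\le\frac{8\Delta^2}u\left(\frac{\mathbb En_i+1}K+\frac{T+1}{T^3}\right)\le\frac{8\Delta^2(\mathbb En_i+2)}{uK}.
$$
The negative part of $\log\Lambda_\tau$ has mean at most $\mathbb E'[1/\Lambda_\tau]\le1$. Markov's inequality applied to the positive part yields
$$
P'\big[\Lambda_\tau>\sqrt N\big]\le\frac2{\log N}\big(1+\mathbb E'\log\Lambda_\tau\big). \tag{5}
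$$
Any breach implies one of the events in (4) and (5). ∎

**Completing the proof.** There is at most one probe per episode, so $\sum_i(n_i+2)\le T+1+2m\le4T$. Averaging Lemma A.3 over blocks gives
$$
\frac1m\sum_i\Pr[\text{block $i$ is ever breached}]\le\frac18+\frac2{\log N}+\frac{64\Delta^2T}{uKm\log N}\le\frac18+\frac18+\frac14=\frac12 .
$$
A block that is not breached in episode $T+1$ contains a restart or fails. By (2), each such block costs at least $\Delta$ relative to $J^\star=1-wu$. The expected loss is thus at least $m\Delta/2$ without tags, and at least $m\Delta/4$ with them. By (1),
$$
\frac{m\Delta}4=\frac{\sigma_0}{64}\sqrt{\frac{Km^3\log N}T}\ \ge\ \frac{c\,\sigma_0}{\ell^2}\sqrt{\frac{CAH^3d}T}
$$
for an absolute constant $c>0$. Some MDP in the family has at least the average loss, and $\ell^2=O(\log^6T)$. ∎

### A.3 Upper Bound for Algorithm 1

We now state Theorem 4.4 formally. For any policy $\pi'$, define its average coverage coefficient
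$$
\bar C(\pi')=\frac1H\sum_{h=1}^H\sum_z\frac{d_h^{\pi'}(\phi=z)^2}{d_h^{\pi^g}(\phi=z)},
$$
with the convention $0/0=0$. Assumption 4.1 implies $\bar C(\pi^\star)\le C$.

**Theorem A.4.** Suppose Assumptions 4.1 and 4.2 hold. Let $L=1+\log|\mathcal F|$ and $\kappa=CAH^2L/T$. Then Algorithm 1 satisfies
$$
\mathbb E\big[J^\star-J(\hat\pi)\big]\le2\sigma\sqrt{5\kappa}+5\kappa. \tag{6}
$$
Moreover, for every policy $\pi'$,
$$
\mathbb E\big[J(\pi')-J(\hat\pi)\big]\le\sqrt{5\,\bar C(\pi')\,AH^2L/T}. \tag{7}
$$

In the two corollaries below, Assumption 4.1 is taken with $\phi$ the identity.

**Corollary A.5 (Shared representation).** Let $\Phi$ be a finite class of maps from state-action pairs to the unit ball of $\mathbb R^p$. Suppose that for some unknown $\varphi\in\Phi$, every Markov policy has $Q_h^\pi/b_h=\langle\varphi,v_h^\pi\rangle$ with $\|v_h^\pi\|_2\le W$. Then (6) and (7) hold with
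$$
L=1+\log|\Phi|+Hp\log(1+2WT).
$$

The stage-by-stage analysis has $H\log|\Phi|$ in place of $\log|\Phi|$. For a tabular MDP with $S$ states and per-step rewards in $[0,1]$, one-hot features give $\tilde O(C^{1/2}H^{5/2}S^{1/2}A/T^{1/2})$. Up to logarithms, this is the tabular bound of Uchendu et al. with $\sqrt C$ in place of $C$.

**Corollary A.6 (Regression oracle).** Let $\mathcal F$, possibly infinite, contain $(Q_h^\pi/b_h)_{h\le H}$ for every Markov policy $\pi$. Suppose an online regression oracle outputs a predictor $\hat f^t$ before each example $(h,s_t,a_t,y_t)$. Suppose its log-loss regret against $\mathcal F$ is at most $R$ on every sequence of length $T$. Run Algorithm 1 with the point mass at $\hat f^t$ in place of $p_t$. Then (6) and (7) hold with $L=R/2$.

**Remark A.7.** The optimal policy in Appendix A.2 has a deterministic return. So $\sigma^2$ in (6) cannot be replaced by the variance of the optimal return.

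### A.4 Proof of Theorem A.4 and Corollaries

*Proof of Theorem A.4.* Write $Q_h=Q_h^{\hat\pi}$, $q_h=Q_h/b_h$ and $\psi(x)=\arcsin\sqrt x$. The function $q_h$ depends only on $\hat\pi_{h+1},\dots,\hat\pi_H$, so it is fixed before stage $h$ begins.

*Step 1: total estimation error.* For an episode $t$ in stage $h=h(t)$, define
$$
X_t=\sum_{f\in\mathcal F}p_t(f)\left(\frac{\mathrm{Ber}(y_t;\tilde f_h(s_t,a_t))}{\mathrm{Ber}(y_t;q_h(s_t,a_t))}\right)^{1/2}.
$$
Given the past and $(s_t,a_t)$, the bit $y_t$ has mean $q_h(s_t,a_t)$. In particular, the denominator is almost surely positive. The update rule makes the product telescope:
$$
\prod_{t=1}^TX_t=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\prod_{t=1}^T\left(\frac{\mathrm{Ber}(y_t;\tilde f_{h(t)}(s_t,a_t))}{\mathrm{Ber}(y_t;q_{h(t)}(s_t,a_t))}\right)^{1/2}.
$$
On every run, $\hat\pi\in\Pi$. By Assumption 4.2, some $f\in\mathcal F$ is within $1/T$ of $(q_1,\dots,q_H)$. For this $f$, every likelihood ratio above is at least $(1+2/T)^{-1}$. Hence, almost surely,
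$$
\prod_{t=1}^TX_t\ge\frac{(1+2/T)^{-T/2}}{|\mathcal F|}\ge e^{-L}. \tag{8}
$$
This inequality holds run by run, so it does not matter that $f$ depends on the run. Since $1-X_t\le-\log X_t$, we obtain $\sum_t\mathbb E[1-X_t]\le L$.

For $x,x'\in[0,1]$,
$$
\sqrt{xx'}+\sqrt{(1-x)(1-x')}=\cos\big(\psi(x)-\psi(x')\big).
$$
Also $1-\cos\alpha\ge\frac25\alpha^2$ for $|\alpha|\le\pi/2$. Therefore
$$
\mathbb E[1-X_t\mid\text{past}]\ge\frac2{5A}\,\mathbb E_{f\sim p_t}\,\mathbb E_{s\sim d_h^{\pi^g}}\sum_a\big(\psi(\tilde f_h(s,a))-\psi(q_h(s,a))\big)^2 .
$$
Sum over $t$, and recall that $f^{(h)}$ is drawn from the average of the $n$ distributions $p_t$ of stage $h$. This gives
$$
\mathbb E\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi^g}}\sum_a\big(\psi(\tilde f^{(h)}_h(s,a))-\psi(q_h(s,a))\big)^2\le\frac{5AL}{2n}. \tag{9}
$$

*Step 2: change of measure.* Define the gap
$$
\gamma_h(s)=\max_a\psi(q_h(s,a))-\psi\big(q_h(s,\hat\pi_h(s))\big)\ge0 .
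$$
The action $\hat\pi_h(s)$ maximizes $\psi(\tilde f_h^{(h)}(s,\cdot))$. If $\gamma_h(s)>0$, it is therefore at most the sum of the absolute estimation errors at two distinct actions. So $\gamma_h(s)^2$ is at most twice the sum over $a$ in (9), and
$$
\mathbb E\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi^g}}\gamma_h(s)^2\le\frac{5AHL}T. \tag{10}
$$
Let $\Gamma_h=\big(\mathbb E_{s\sim d_h^{\pi^\star}}\gamma_h(s)^2\big)^{1/2}$ and $\Gamma=\sum_h\Gamma_h$. By Assumption 4.1, $\gamma_h$ is a function of $\phi(s)$, so $\Gamma_h^2\le C\,\mathbb E_{s\sim d_h^{\pi^g}}\gamma_h(s)^2$. By Cauchy–Schwarz and (10),
$$
\mathbb E\,\Gamma^2\le H\sum_h\mathbb E\,\Gamma_h^2\le5\kappa. \tag{11}
$$

*Step 3: error propagation.* Fix a run. Put $e_h=\mathbb E_{\pi^\star}[V_h^\star(s_h)-V_h^{\hat\pi}(s_h)]\ge0$ and $e_{H+1}=0$. Abbreviate $Q=Q_h(s_h,a_h)$ along a trajectory of $\pi^\star$. The Bellman equations give
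$$
\mathbb E_{\pi^\star}[V_h^\star(s_h)-Q]=e_{h+1},\qquad e_h-e_{h+1}=\mathbb E_{\pi^\star}\big[Q-Q_h(s_h,\hat\pi_h(s_h))\big].
$$
Since $0\le Q\le V_h^\star(s_h)\le b_h\le1$,
$$
\mathbb E_{\pi^\star}[Q(b_h-Q)]\le\mathbb E_{\pi^\star}[V_h^\star(s_h)(b_h-Q)]\le\sigma^2+e_{h+1}.
$$
The function $\sin^2$ has derivative $2\sqrt{x(1-x)}$ at $\psi(x)$, and its second derivative is bounded by $2$ in absolute value. So if $\gamma\ge0$ and $\psi(x)-\psi(x')\le\gamma$, then
$$
x-x'\le2\gamma\sqrt{x(1-x)}+\gamma^2 .
$$
Apply this with $x=q_h(s_h,a_h)$ and $x'=q_h(s_h,\hat\pi_h(s_h))$, multiply by $b_h$, and use Cauchy–Schwarz:
$$
e_h-e_{h+1}\le2\Gamma_h\sqrt{\sigma^2+e_{h+1}}+\Gamma_h^2 .
$$
Equivalently,
$$
\sqrt{\sigma^2+e_h}\le\sqrt{\sigma^2+e_{h+1}}+\Gamma_h .
$$
Summing over $h$ gives $J^\star-J(\hat\pi)=e_1\le2\sigma\Gamma+\Gamma^2$. Taking expectations and using (11) proves (6).

*Step 4: arbitrary comparators.* The function $\sin^2$ is $1$-Lipschitz. The performance difference lemma, followed by Cauchy–Schwarz over steps and feature values, gives
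$$
J(\pi')-J(\hat\pi)\le\sum_h\mathbb E_{s\sim d_h^{\pi'}}\gamma_h(s)\le\Big(H\bar C(\pi')\sum_h\mathbb E_{s\sim d_h^{\pi^g}}\gamma_h(s)^2\Big)^{1/2}.
$$
Jensen's inequality and (10) prove (7). ∎

*Proof of Corollary A.5.* The ball of radius $W$ in $\mathbb R^p$ has a $1/T$-net of size at most $(1+2WT)^p$. Let $\mathcal F$ consist of the tuples $(\langle\varphi',v_h\rangle)_{h\le H}$, clipped to $[0,1]$, with $\varphi'\in\Phi$ and each $v_h$ in the net. This class satisfies Assumption 4.2, and $|\mathcal F|\le|\Phi|(1+2WT)^{Hp}$. ∎

*Proof of Corollary A.6.* Define $X_t$ as in Step 1, using the single unsmoothed predictor $\hat f^t$. On every run, $(q_1,\dots,q_H)\in\mathcal F$, so the regret guarantee gives $\prod_tX_t\ge e^{-R/2}$. This replaces (8), and the rest of the proof is unchanged. ∎
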